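# Optimal Randomized Transport Maps on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free policy gradients for mean-field control replace the population law by a nearby random law whose distribution has a score. We determine how small this score can be. For laws on $\mathbb R^d$ with a bounded moment of order $q>2$, there is a randomization of size $\lambda$ in $W_2$ whose Fisher information is $O(\lambda^{-(d+2)})$ along every unit-speed path. This order is optimal in every dimension as $\lambda\to0$. When information is measured by relative entropy, the optimum over any connected class of diameter larger than $\lambda$ is given by its local metric entropy, up to universal factors in the bound and in the scale.

Both results follow from one existence theorem, valid in every metric space of Markov type 2. Its proof uses convex duality and gives no closed formula. We derive three consequences. For Lipschitz control problems with square-integrable returns and policy scores, a likelihood-ratio gradient formula holds at almost every parameter for an objective within $O(\lambda)$ of the original one. For $d\ge2$, no common noise that moves the population by $O(\sqrt t)$ in time $t$ has a time-integrable Lipschitz smoothing rate. Finally, any $n$ laws embed in Euclidean space with distortion $O(\sqrt{\log n})$, which is optimal for $d\ge3$.

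## 1 Introduction

We study random perturbations of a probability law on $\mathbb R^d$. In mean-field control (MFC), a change of policy changes the population law, and the policy score does not record this effect. One can recover it by supplying the simulator with a random law close to the true one and differentiating the likelihood of that random law. The perturbation should be small, because it biases the objective. Its score should also be small, because it multiplies the return in the gradient estimator.

Meunier, Pham and Reisinger (2026) developed this method for finite state spaces. The closest work, Jamal, Mekkaoui, Hafsi and Pham (2026), reaches continuous state spaces by fitting a mixture of $K$ Gaussians and randomizing its parameters through a transport map. Their analysis assumes a nondegenerate fit that depends smoothly on the policy. It leaves a projection error, and its constants depend on $K$ in an unspecified way. This raises a basic question: among all randomizations of size $\lambda$, how small can the score be?

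In $\mathbb R^n$, Gaussian noise of total size $\lambda$ has Fisher information $n/\lambda^2$ in each direction. For a class of laws, one would like to replace $n$ by the metric entropy $H$ at scale $\lambda$. The obstacle is that Wasserstein space has no translations with which to add noise. For $d\ge3$ it does not even embed coarsely in a Hilbert space (Andoni, Naor and Neiman, 2018). The general-purpose substitute is the exponential mechanism (McSherry and Talwar, 2007), whose usual analysis gives $H^2/\lambda^2$. We show that a correction of this mechanism achieves $H/\lambda^2$.

We make three contributions.

- **Existence.** For any countable weighted dictionary with finite Gaussian sums, we obtain a randomization on all of $\mathcal P_2(\mathbb R^d)$ that obeys the relative-entropy bound of a Gaussian shift. Its size satisfies a pointwise bound. No constant depends on $d$ (Theorem 3.1).
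- **Optimality.** We characterize the optimal relative-entropy constant of a class through its local entropy, under a mild nondegeneracy condition (Theorem 3.3). Under a moment bound of order $q>2$, the optimal order is $\lambda^{-(d+2)}$, with no logarithmic factor (Theorem 3.5). This gives the optimal worst-case variance of the population score in MFC (Section 4).
- **Consequences.** We prove that diffusive common noise cannot smooth at an integrable rate when $d\ge2$ (Corollary 5.1). We also prove that $n$ points in a space of Markov type 2 with constant $\Lambda$ have Euclidean distortion $O(\Lambda\sqrt{\log n})$ (Theorem 5.2).

The main proof combines two known ideas. Ball (1992) related Lipschitz extension problems to resolvents of reversible Markov chains by duality. In the theory of random walks, entropy increments are used to compare walks started at neighboring points (Erschler and Karlsson, 2010; Benjamini et al., 2015). Local entropy comes from the estimation theory of Le Cam (1973) and Birgé (1983). Our lower bounds use standard testing arguments; see Assouad (1983) and Niles-Weed and Berthet (2022). Boedihardjo, Strohmer and Vershynin (2024) study a related privacy trade-off, in which inputs are compared in total variation and accuracy is measured in $W_1$.

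## 2 Background

Let $\mathcal P_2=\mathcal P_2(\mathbb R^d)$, equipped with the distance $W_2$. For probability measures $p,p'$ on the same space, set
$$\mathsf D(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p).$$
Pinsker's inequality and the bound $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ give
$$4\,d_{\rm TV}(p,p')^2\le \mathsf D(p,p'),\qquad 4\,\|\sqrt p-\sqrt{p'}\|_2^2\le \mathsf D(p,p').\tag{1}$$

**Randomizations.** A randomization is a Markov kernel $Q$ from $\mathcal P_2$ to itself. It replaces $\mu$ by a random law $M\sim Q_\mu$. Its *displacement* and its *information* are
$$\Delta_Q(\mu)=\big(\mathbb E\,W_2^2(M,\mu)\big)^{1/2},\qquad I(Q)=\sup_{\mu\ne\nu}\frac{\mathsf D(Q_\mu,Q_\nu)}{W_2^2(\mu,\nu)}.$$
For the Euclidean kernel $x\mapsto\mathcal N(x,\sigma^2I_n)$, the same ratio equals $\sigma^{-2}$. By (1), $I(Q)$ bounds the Fisher information along every unit-speed path. For a class $\mathcal M\subset\mathcal P_2$, define
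$$I_{\mathcal M}(\lambda)=\inf\{I(Q):\ \Delta_Q(\mu)\le\lambda\ \text{ for all }\mu\in\mathcal M\}.$$

**Markov type.** A metric space $(E,\mathsf d)$ of Markov type 2 with constant $\Lambda$ (Ball, 1992) has the following property, which is all we use. For every finite $S\subset E$, every stochastic matrix $A$ on $S$ that is reversible for positive weights $v$, and every $k\ge1$,
$$\sum_{x,y}v(x)A^k(x,y)\,\mathsf d^2(x,y)\le\Lambda^2k\sum_{x,y}v(x)A(x,y)\,\mathsf d^2(x,y).\tag{2}$$
The space $(\mathcal P_2,W_2)$ satisfies (2) with $\Lambda=1$ (Zolotov, 2018). Appendix A gives a short proof.

## 3 Optimal randomization

The proofs for this section and the next two are in Appendix B.

### 3.1 Construction

Fix a nonempty countable dictionary $\mathcal C\subset\mathcal P_2$ and weights $\rho:\mathcal C\to(0,\infty)$. For $\beta>0$, put
$$Z_\beta(\mu)=\sum_{c\in\mathcal C}\rho(c)\,e^{-\beta W_2^2(\mu,c)},\qquad G^\beta_\mu(c)=\frac{\rho(c)\,e^{-\beta W_2^2(\mu,c)}}{Z_\beta(\mu)}.$$
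The information of the Gibbs kernel $G^\beta$ is not bounded in terms of $\beta$. For example, take $\mathcal C=\{\delta_{-a},\delta_a\}$ with equal weights. The Fisher information of $x\mapsto G^\beta_{\delta_x}$ at $0$ is $4\beta^2a^2$.

**Theorem 3.1 (Randomization with Gaussian information).** *Suppose that $Z_\beta(\mu)<\infty$ for every $\mu\in\mathcal P_2$. There is a randomization $Q$ with values in $\mathcal C$ such that*
$$I(Q)\le8\beta,\qquad \Delta_Q(\mu)^2\le\frac1\beta\log\frac{Z_\beta(\mu)}{Z_{4\beta}(\mu)}\quad\text{for every }\mu\in\mathcal P_2.\tag{3}$$
*The same statement holds in every metric space satisfying (2), with $8\Lambda^2\beta$ in place of $8\beta$.*

The requirements (3) are convex in $Q$. A system of Lagrange multipliers for them defines a reversible Markov chain on the space of laws. We average a Gibbs kernel along this chain. Entropy dissipation then bounds the information, and (2) bounds the additional displacement.

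**Corollary 3.2 (Oracle and covering bounds).** *If $\sum_c\rho(c)\le1$, the randomization of Theorem 3.1 satisfies*
$$\Delta_Q(\mu)^2\le\inf_{c\in\mathcal C}\Big\{4W_2^2(\mu,c)+\frac1\beta\log\frac1{\rho(c)}\Big\}.\tag{4}$$
*If every law in $\mathcal M$ is within $\lambda/3$ of one of $N\ge2$ given laws, some randomization with values in these $N$ laws has displacement at most $\lambda$ on $\mathcal M$ and information at most $15\lambda^{-2}\log N$.*

For example, $\mathcal C$ may consist of all Gaussian mixtures with rational parameters, with summable weights. By (4), one randomization then competes at every $\mu$ with every number of components. No continuous choice of fitted parameters is needed.

**Transport representation.** Fix $\mu$. For each $c\in\mathcal C$, disintegrating an optimal coupling gives a Borel map $T_c:\mathbb R^d\times[0,1]\to\mathbb R^d$ with $T_c\sharp(\mu\otimes\mathcal U([0,1]))=c$. If $M\sim Q_\mu$, then $T_M$ is jointly measurable and
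$$M=T_M\sharp\big(\mu\otimes\mathcal U([0,1])\big).$$
Thus $Q$ is realized by a randomized transport map, as in Jamal et al. (2026). Its mean quadratic transport cost is $\Delta_Q(\mu)^2$.

### 3.2 Optimal information

For $\mathcal M\subset\mathcal P_2$, let $P(r)$ be the supremum of the cardinalities of subsets of $\mathcal M$ whose pairwise distances lie in $[r,4r]$. Set
$$\mathsf E_{\mathcal M}(\varepsilon)=\sup_{r\ge\varepsilon}\frac{\log P(r)}{r^2}.$$

**Theorem 3.3 (Local entropy formula).** *If $P(\lambda/3)\ge2$, then*
$$\frac1{32}\,\mathsf E_{\mathcal M}(4\lambda)\le I_{\mathcal M}(\lambda)\le32\,\mathsf E_{\mathcal M}(\lambda/3).$$

The hypothesis holds whenever $\mathcal M$ is connected and has diameter larger than $\lambda$.

This lower bound uses relative entropy. For the usual nonparametric classes, a lower bound also holds in total variation, and hence for Fisher information. Let $\mathcal M_0$ be the set of laws on $[0,1]^d$ with a density between $1/2$ and $3/2$.

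**Proposition 3.4 (Lower bound in total variation).** *There are $\lambda_d,C_d>0$ with the following property. Let $0<\lambda\le\lambda_d$, and let $Q$ be a randomization with $\int W_1(m,\mu)\,Q_\mu(\mathrm dm)\le\lambda$ for every $\mu\in\mathcal M_0$. Then some $\mu,\nu\in\mathcal M_0$ satisfy*
$$d_{\rm TV}(Q_\mu,Q_\nu)\ge\tfrac12,\qquad W_2^2(\mu,\nu)\le C_d\lambda^{d+2},\qquad W_1(\mu,\nu)\le C_d\lambda^{d+1}.$$

For $q>2$, let $\mathcal M_q=\{\mu:\int\|x\|_\infty^q\,\mu(\mathrm dx)\le1\}$. This class contains every law on $[0,1]^d$.

**Theorem 3.5 (Sharp rate).** *For $d\ge1$, $q>2$ and $0<\lambda\le\lambda_d$,*
$$c_d\,\lambda^{-(d+2)}\le I_{\mathcal M_q}(\lambda)\le C_{d,q}\,\lambda^{-(d+2)}.$$
*The upper bound is achieved with values in a finite set of Gaussian mixtures. The same order holds if $I(Q)$ is replaced by the squared Lipschitz constant of $\mu\mapsto Q_\mu$ from $W_2$ to $d_{\rm TV}$.*

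The choice of $W_2$ matters. Measured against $W_1$, the information must be at least of order $\lambda^{-(2d+2)}$, by Proposition 3.4. So the loss from $H$ to $H^2$ cannot be avoided in general metric spaces.

**Fixed mixture size.** Let $\mathcal G_{K,R}$ consist of the mixtures $\sum_{j=1}^Kp_j\mathcal N(m_j,\Gamma_j^2)$ with $\|m_j\|\le R$, $\Gamma_j\succeq0$ and $\|\Gamma_j\|_{\rm F}\le R$. Weights may vanish, components may coincide, and covariances may be singular. Put $q_K=K-1+Kd+Kd(d+1)/2$.

**Proposition 3.6 (Gaussian mixtures).** *There is a universal constant $C$ such that, for $0<\lambda\le R$,*
$$I_{\mathcal G_{K,R}}(\lambda)\le C\,q_K\,\lambda^{-2}\log(2R/\lambda).$$

## 4 Policy-gradient representation

We use the control problem of Jamal et al. (2026). Given population arguments $(m_t)_{t=0}^T$, let
$$X_0\sim\mu_0,\qquad\alpha_t\sim\pi_t^\theta(\cdot\mid X_t,m_t),\qquad X_{t+1}\sim P_t(\cdot\mid X_t,m_t,\alpha_t),$$
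with return $\mathcal R=\sum_{t<T}r_t(X_t,m_t,\alpha_t)+g(X_T,m_T)$. The objective $J(\theta)$ is $\mathbb E[\mathcal R]$ when $m_t=\mu_t^\theta$ is the law of $X_t$.

The perturbed objective $J^Q(\theta)$ is $\mathbb E[\mathcal R]$ when $m_0=\mu_0$ and $m_t=M_t$ for $t\ge1$. Here the $M_t\sim Q_{\mu_t^\theta}$ are independent of each other and of the simulation noise.

When $X_t\sim\nu$ and the population argument is $m$, write $\Phi_t^\theta(\nu,m)$ for the law of $X_{t+1}$. Write $\bar r_t^\theta(\nu,m)$ and $\bar g(\nu,m)$ for the corresponding mean rewards.

**Assumption 4.1.** The parameter set $\Theta\subset\mathbb R^{d_\theta}$ is open and convex, and the following hold for some $L<\infty$.

1. Each map $\theta\mapsto\mu_t^\theta$ is $L$-Lipschitz into $(\mathcal P_2,W_2)$.
2. The maps $\Phi_t^\theta$, $\bar r_t^\theta$ and $\bar g$ are $L$-Lipschitz for $W_2$ in each measure argument.
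3. The policy has a positive, jointly measurable density $p_t^\theta$ with respect to a fixed $\sigma$-finite measure $\nu_A$. This density is $C^1$ in $\theta$, and $\int\|\nabla_\theta\log p_t^\theta\|^2\,\mathrm d\pi_t^\theta\le L^2$ at every $(x,m)$.
4. Under the perturbed dynamics, $\sup_\theta\mathbb E[\mathcal R^2]<\infty$.

For a randomization with values in a countable dictionary, define
$$\mathcal S_{\rm pol}=\sum_{t<T}\nabla_\theta\log p_t^\theta(\alpha_t\mid X_t,m_t),\qquad \mathcal S_{\rm mf}=\sum_{t=1}^T\nabla_\theta\log Q_{\mu_t^\theta}(M_t).$$
All sampled quantities are held fixed in these derivatives.

**Theorem 4.2 (Policy-gradient representation).** *Let $Q$ take values in a countable dictionary, with $I(Q)<\infty$ and $\Delta_Q(\mu_t^\theta)\le\lambda$ for all $t,\theta$. Under Assumption 4.1,*
$$\sup_{\theta\in\Theta}|J^Q(\theta)-J(\theta)|\le C_{L,T}\,\lambda.$$
*Moreover, $J^Q$ is Lipschitz. For almost every $\theta$ and every unit vector $u$,*
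$$\nabla_\theta J^Q(\theta)=\mathbb E\big[\mathcal R(\mathcal S_{\rm pol}+\mathcal S_{\rm mf})\big],\qquad\mathbb E\big[(u\cdot\mathcal S_{\rm mf})^2\big]\le TL^2I(Q).$$

In particular, any maximizer of $J^Q$ is $2C_{L,T}\lambda$-optimal for $J$, with no separate projection error. If the flow stays in $\mathcal M_q$, Theorem 3.5 supplies a population score of variance $O(\lambda^{-(d+2)})$ in each direction.

**Optimality of the score.** Consider any randomization with displacement at most $\lambda\le\lambda_d$ on $\mathcal M_0$. Join the two laws of Proposition 3.4 by a unit-speed geodesic $(\mu^\theta)$. Suppose that a score $S^\theta$ exists along it, in the sense that $\theta\mapsto Q_{\mu^\theta}(B)$ is a primitive of $\mathbb E[\mathbf 1_B(M)S^\theta]$ for every Borel set $B$. Then
$$\tfrac12\le\int_0^{W_2(\mu,\nu)}\big(\mathbb E[(S^\theta)^2]\big)^{1/2}\,\mathrm d\theta.$$
Hence $\mathbb E[(S^\theta)^2]\ge\lambda^{-(d+2)}/(4C_d)$ on a set of parameters of positive measure.

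## 5 Further consequences

### 5.1 Smoothing by common noise

Delarue and Hammersley (2025) constructed a process on $\mathcal P_2(\mathbb R)$ whose semigroup maps bounded functions to Lipschitz functions, with a constant that is integrable at time zero. Delarue and Ouknine (2024) used this property to restore uniqueness in one-dimensional mean-field games. They identify a higher-dimensional analogue as the missing ingredient for treating $d$-dimensional players.

**Corollary 5.1 (No integrable smoothing for $d\ge2$).** *Let $(\mathsf P_t)_{0<t\le1}$ be Markov kernels on $\mathcal P_2$ with $\int W_1(m,\mu)\,\mathsf P_t(\mu,\mathrm dm)\le C\sqrt t$ for all $\mu\in\mathcal M_0$. Then, for some $c>0$ and all small $t$,*
$$\sup_{F\ \mathrm{Borel},\ 0\le F\le1}\operatorname{Lip}_{W_2}(\mathsf P_tF)\ge c\,t^{-(d+2)/4}.$$
*The right-hand side is not integrable at zero when $d\ge2$.*

The hypothesis covers the conditional law, given a common noise, of any Itô process with bounded coefficients whose initial state is independent of that noise. Indeed, in that case $\mathbb E\,W_1(\mu_t,\mu_0)\le\mathbb E\|X_t-X_0\|$. The corollary concerns this smoothing estimate only. It does not exclude uniqueness by other arguments, or noises that move the population faster.

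### 5.2 Euclidean encoders

The method of Jamal et al. (2026) begins by encoding laws as vectors. Applying Theorem 3.1 at all scales shows how faithful such an encoding can be on a finite family.

**Theorem 5.2 (Euclidean distortion).** *Let $S$ consist of $n\ge2$ points in a metric space satisfying (2). There is a map $\mathcal E$ from $S$ to a Euclidean space such that*
$$\mathsf d(x,y)\le\|\mathcal E(x)-\mathcal E(y)\|\le C\Lambda\sqrt{\log n}\;\mathsf d(x,y),\qquad x,y\in S,$$
*where $C$ is universal. In particular, any $n$ laws in $\mathcal P_2(\mathbb R^d)$ have Euclidean distortion $O(\sqrt{\log n})$, uniformly in $d$. For $d\ge3$ this order is optimal.*

For subsets of $\mathcal P_2$ with $d\ge3$, the best earlier upper bound we know is the $O(\log n)$ of Bourgain (1985), which holds in all metric spaces. Theorem 5.2 also applies to Alexandrov spaces of nonnegative curvature, by Ohta (2009). For $L_p$ with $p\ge2$, the estimate $\Lambda=O(\sqrt p)$ of Naor et al. (2006) gives distortion $O(\sqrt{p\log n})$. Naor and Ren (2025) obtained $p^3(\log n)^{1/2+o(1)}$ for these spaces.

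Our proof sums a logarithmic growth ratio over scales. This device comes from Fakcharoenphol, Rao and Talwar (2004) and Krauthgamer et al. (2005).

## 6 Conclusion

Randomizing a law in $W_2$ costs the same information as adding Gaussian noise in a Euclidean space whose dimension is the local metric entropy. Under a moment bound of order $q>2$, the cost has order $\lambda^{-(d+2)}$. The growth of the population score with the state dimension is therefore unavoidable for any randomization that is accurate on this whole class.

The results have limits. On a finite set of inputs and with a finite dictionary, the randomization solves a finite convex program. On all of $\mathcal P_2$ we prove existence only. Theorem 4.2 bounds the error in the objective and does not assert that $\nabla J^Q$ converges to $\nabla J$. We also do not analyze the estimation of the score from particles. Finding an efficiently computable randomization that satisfies (3) remains open.

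## A Markov type of Wasserstein space

**Lemma A.1 (Zolotov, 2018).** *The space $(\mathcal P_2,W_2)$ satisfies (2) with $\Lambda=1$.*

*Proof.* Normalize $v$ to a probability. For $\mu,\nu\in S$, choose optimal couplings $\gamma_{\mu\nu}$ so that $\gamma_{\nu\mu}$ is obtained from $\gamma_{\mu\nu}$ by exchanging the coordinates. Define a chain on $S\times\mathbb R^d$ as follows. From $(\mu,x)$, draw $\nu\sim A(\mu,\cdot)$ and then $y\sim\gamma_{\mu\nu}(\cdot\mid x)$.

Start this chain $(\mu_k,X_k)$ from the law $v(\mu)\mu(\mathrm dx)$. The measure $v(\mu)A(\mu,\nu)\gamma_{\mu\nu}(\mathrm dx,\mathrm dy)$ is symmetric. Thus the chain is stationary, and its transition operator $\mathsf A$ is a self-adjoint contraction on $L^2$.

Given the path $(\mu_j)_j$, each $X_k$ has law $\mu_k$, by induction on $k$. Let $f(\mu,x)=x$. Since $1-a^k\le k(1-a)$ on $[-1,1]$,
$$\mathbb E\,W_2^2(\mu_0,\mu_k)\le\mathbb E\|X_k-X_0\|^2=2\langle f,(I-\mathsf A^k)f\rangle\le2k\langle f,(I-\mathsf A)f\rangle=k\,\mathbb E\,W_2^2(\mu_0,\mu_1).\qquad\square$$

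## B Proofs

### B.1 Existence of the randomization

*Proof of Theorem 3.1.* We work in a space $(E,\mathsf d)$ satisfying (2). For a probability vector $p$ on $\mathcal C$ and $x\in E$, set
$$V_x(p)=\sum_cp(c)\,\mathsf d^2(x,c),\qquad\Psi_x(p)=\mathrm{KL}(p\|G_x^\beta)+\beta V_x(p),\qquad B(x)=\log\frac{Z_\beta(x)}{Z_{4\beta}(x)}.$$
We will find $(Q_x)_{x\in E}$ such that
$$\Psi_x(Q_x)\le B(x),\qquad\mathsf D(Q_x,Q_y)\le8\Lambda^2\beta\,\mathsf d^2(x,y)\qquad(x,y\in E).\tag{5}$$
This implies the theorem. Relative entropy is nonnegative, which gives the displacement bound. By (1), $x\mapsto Q_x$ is continuous in total variation, so it is a Markov kernel.

For finitely supported $p$, put $H(p)=\sum_cp(c)\log(p(c)/\rho(c))$. Then
$$\Psi_x(p)=H(p)+2\beta V_x(p)+\log Z_\beta(x).\tag{6}$$

Fix a finite set $S\subset E$ and $\delta\in(0,1/2)$. Choose a finite $\mathcal C'\subset\mathcal C$ such that
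$$Z'(x):=\sum_{c\in\mathcal C'}\rho(c)\,e^{-4\beta\mathsf d^2(x,c)}\ge e^{-\delta}Z_{4\beta}(x),\qquad x\in S.$$
Let $\mathcal K$ be the convex set of families $(Q_x)_{x\in S}$ of strictly positive probability vectors on $\mathcal C'$. On $\mathcal K$, define the finite convex functions
$$\phi_x(Q)=\Psi_x(Q_x)-B(x)-\delta,\qquad\phi_{xy}(Q)=\mathsf D(Q_x,Q_y)-8\Lambda^2\beta\,\mathsf d^2(x,y).$$
Sums over $\{x,y\}$ below run over unordered pairs of distinct points of $S$.

**Step 1: a weighted inequality.** We claim that for all weights $v(x)>0$ and $w(x,y)=w(y,x)\ge0$, some $Q\in\mathcal K$ satisfies
$$\sum_xv(x)\phi_x(Q)+\sum_{\{x,y\}}w(x,y)\phi_{xy}(Q)\le0.\tag{7}$$

Consider the generator
$$\mathcal Lf(x)=\frac1{v(x)}\sum_{y\ne x}w(x,y)\big(f(y)-f(x)\big).$$
For large $\kappa$, the matrix $A=I+\mathcal L/\kappa$ is stochastic and reversible for $v$. The resolvent
$$R=(I-\mathcal L)^{-1}=\sum_{k\ge0}\frac1{1+\kappa}\Big(\frac\kappa{1+\kappa}\Big)^kA^k$$
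is stochastic and satisfies $vR=v$. The geometric distribution in this series has mean $\kappa$. Therefore (2) gives
$$\sum_{x,y}v(x)R(x,y)\,\mathsf d^2(x,y)\le2\Lambda^2\sum_{\{x,y\}}w(x,y)\,\mathsf d^2(x,y).\tag{8}$$

For $c\in\mathcal C'$, define
$$G_x(c)=\frac{\rho(c)\,e^{-4\beta\mathsf d^2(x,c)}}{Z'(x)},\qquad Q_x=\sum_yR(x,y)\,G_y.$$
Then $Q\in\mathcal K$ and $G-Q=-\mathcal LQ$.

We first bound the information. Summation by parts in $x$, for each fixed $c$, yields
$$\sum_{\{x,y\}}w(x,y)\,\mathsf D(Q_x,Q_y)=\sum_xv(x)\sum_c\big(G_x(c)-Q_x(c)\big)\log\frac{Q_x(c)}{\rho(c)}.$$
The inner sum equals $H(G_x)-H(Q_x)-\mathrm{KL}(G_x\|Q_x)$. Hence
$$\sum_{\{x,y\}}w(x,y)\,\mathsf D(Q_x,Q_y)+\sum_xv(x)H(Q_x)\le\sum_xv(x)H(G_x).\tag{9}$$

We next bound the displacement. Using $\mathsf d^2(x,c)\le2\mathsf d^2(x,y)+2\mathsf d^2(y,c)$, the identity $vR=v$, and (8), we obtain
$$\sum_xv(x)V_x(Q_x)\le2\sum_xv(x)V_x(G_x)+4\Lambda^2\sum_{\{x,y\}}w(x,y)\,\mathsf d^2(x,y).\tag{10}$$

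Add $2\beta$ times (10) to (9), and note that
$$H(G_x)+4\beta V_x(G_x)=-\log Z'(x)\le\delta-\log Z_{4\beta}(x).$$
Together with (6), this proves (7).

**Step 2: separation.** We claim that some $Q\in\mathcal K$ makes every $\phi_x$ and every $\phi_{xy}$ smaller than $\delta$.

Suppose not, and let $\phi(Q)$ be the vector of all these values. The set $\{z:z\ge\phi(Q)\text{ for some }Q\in\mathcal K\}$ is convex. It is disjoint from the open convex set of vectors whose coordinates are all smaller than $\delta$. A separating hyperplane gives nonnegative weights $(v,w)$ of total mass one such that
$$\sum_xv(x)\phi_x(Q)+\sum_{\{x,y\}}w(x,y)\phi_{xy}(Q)\ge\delta\qquad\text{for all }Q\in\mathcal K.$$
Apply Step 1 to $(v+\eta,w)$, where $\eta>0$. Since $\Psi_x\ge0$, the resulting $Q$ satisfies
$$0\ge\delta+\eta\sum_x\phi_x(Q)\ge\delta-\eta\sum_x\big(B(x)+\delta\big).$$
This is impossible for small $\eta$.

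**Step 3: compactness.** For $x\in E$, let $\mathcal Q_x=\{p:\Psi_x(p)\le B(x)+1\}$. Sublevel sets of relative entropy are tight and $\Psi_x$ is lower semicontinuous, so $\mathcal Q_x$ is compact in $\ell_1(\mathcal C)$. It is nonempty because
$$\Psi_x(G_x^{4\beta})=B(x)-2\beta V_x(G_x^{4\beta}).$$

In the compact product $\prod_{x\in E}\mathcal Q_x$, let $F(S,\delta)$ consist of the families that satisfy (5) on $S$ up to an additive error $2\delta$. This set is closed, since $\mathsf D$ is also lower semicontinuous. It is nonempty by Step 2. The sets $F(S,\delta)$ decrease as $S$ grows and $\delta$ decreases, so they have the finite intersection property. Any point of their intersection satisfies (5). $\square$

*Proof of Corollary 3.2.* We have $Z_\beta(\mu)\le1$ and $Z_{4\beta}(\mu)\ge\rho(c)e^{-4\beta W_2^2(\mu,c)}$ for each $c$. This gives (4).

For the second statement, take $\rho=1/N$ and $\beta=9\log N/(5\lambda^2)$. Then $\Delta_Q^2\le4\lambda^2/9+5\lambda^2/9$ on $\mathcal M$, and $8\beta\le15\lambda^{-2}\log N$. $\square$

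### B.2 Local entropy

*Proof of Theorem 3.3.*

**Lower bound.** Let $Q$ have displacement at most $\lambda$ on $\mathcal M$. Fix $r\ge4\lambda$, and take $n\ge2$ laws in $\mathcal M$ with pairwise distances in $[r,4r]$. The open balls $B_\mu$ of radius $r/2$ around them are disjoint. Markov's inequality gives $Q_\mu(B_\mu)\ge3/4$.

Fix one of these laws, $\mu$. For some other one, $\nu$, we have
$$b:=Q_\mu(B_\nu)\le\frac1{4(n-1)}\le\frac1{2n},\qquad a:=Q_\nu(B_\nu)\ge\frac34.$$
By data processing,
$$16r^2I(Q)\ge\mathsf D(Q_\mu,Q_\nu)\ge(a-b)\log(a/b)\ge\tfrac12\log n.$$
Taking suprema over $n$ and $r$ proves the lower bound.

**Upper bound.** Put $\varepsilon=\lambda/3$ and $\mathsf E=\mathsf E_{\mathcal M}(\varepsilon)$. We may assume $\mathsf E<\infty$. The hypothesis gives $\mathsf E\varepsilon^2\ge\log2$. Let $\mathcal C$ be a maximal subset of $\mathcal M$ with pairwise distances at least $\varepsilon$, and take $\rho=1$. This set is countable because $\mathcal P_2$ is separable.

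A subset of $\mathcal M$ of diameter at most $4r$ is covered by at most $P(r)$ balls of radius $r$, as one sees by choosing a maximal $r$-separated subset. By induction on $k\ge0$, a subset of $\mathcal C$ of diameter at most $4\cdot2^k\varepsilon$ has at most
$$\prod_{j=0}^kP(2^j\varepsilon)\le\exp\big(\tfrac43\,\mathsf E\,4^k\varepsilon^2\big)$$
elements. Consequently, any closed ball of radius $s$ in $\mathcal P_2$ contains at most $\exp(2\mathsf E(s^2+\varepsilon^2))$ elements of $\mathcal C$.

Take $\beta=4\mathsf E$. For every $\mu\in\mathcal P_2$,
$$Z_\beta(\mu)=\int_0^\infty\beta e^{-\beta u}\,\#\{c:W_2^2(\mu,c)\le u\}\,\mathrm du\le2e^{2\mathsf E\varepsilon^2}.$$
For $\mu\in\mathcal M$, maximality gives $Z_{4\beta}(\mu)\ge e^{-4\beta\varepsilon^2}$. Theorem 3.1 now provides $Q$ with $I(Q)\le32\mathsf E$ and
$$\Delta_Q(\mu)^2\le4\varepsilon^2+\frac{\log2+2\mathsf E\varepsilon^2}{4\mathsf E}\le5\varepsilon^2\le\lambda^2,\qquad\mu\in\mathcal M.\qquad\square$$

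### B.3 Sharp rates

*Proof of Proposition 3.4.* Choose a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$, $|\varphi|\le1/2$ and $\|\nabla\varphi\|\le1$. Set
$$a=\int\varphi^2,\qquad\lambda_d=a/4,\qquad k=\lfloor a/(4\lambda)\rfloor.$$
For $j\in\{0,\dots,k-1\}^d$, let $\varphi_j(x)=\varphi(kx-j)$. For a sign vector $s=(s_j)$, let $\mu_s\in\mathcal M_0$ have density $1+\sum_js_j\varphi_j$. Then $\int\varphi_j\,\mathrm d\mu_s=s_jak^{-d}$.

Let $\hat s_j(m)$ be the sign of $\int\varphi_j\,\mathrm dm$, with ties resolved as $+1$. Every function $k^{-1}\sum_j\pm\varphi_j$ is $1$-Lipschitz. Therefore
$$W_1(m,\mu_s)\ge k^{-1}\sum_j\Big|\int\varphi_j\,\mathrm dm-s_jak^{-d}\Big|\ge ak^{-d-1}\,\#\{j:\hat s_j(m)\ne s_j\}.$$

Let $\tau$ be the maximum of $d_{\rm TV}(Q_{\mu_s},Q_{\mu_{s'}})$ over pairs $s,s'$ that differ in one coordinate. If $s$ is uniform and $M\sim Q_{\mu_s}$, each $\hat s_j(M)$ is wrong with probability at least $(1-\tau)/2$. Hence
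$$\lambda\ge\frac{a(1-\tau)}{2k}\ge2\lambda(1-\tau),$$
so $\tau\ge1/2$.

Two such neighboring laws agree outside one cube of side $1/k$, and both give that cube mass $k^{-d}$. Thus $W_2^2\le d\,k^{-d-2}$ and $W_1\le\sqrt d\,k^{-d-1}$. Since $k\ge a/(8\lambda)$, the result follows. $\square$

**Lemma B.1 (Covering numbers).** *For $0<\varepsilon\le1$, the class $\mathcal M_q$ is covered by at most $\exp(C_{d,q}\,\varepsilon^{-d})$ balls of $W_2$-radius $\varepsilon$.*

*Proof.* Let $B_0=(-1,1]^d$ and $B_n=(-2^n,2^n]^d\setminus(-2^{n-1},2^{n-1}]^d$ for $n\ge1$. Let $\mathcal D_\ell$ be the partition of $B_0$ into $2^{\ell d}$ equal cubes. Fournier and Guillin (2015, Lemmas 5 and 6) prove that
$$W_2^2(\mu,\nu)\le C_d\sum_{n\ge0}4^n\sum_{\ell\ge0}4^{-\ell}\sum_{F\in\mathcal D_\ell}\big|(\mu-\nu)(2^nF\cap B_n)\big|.\tag{11}$$
On $\mathcal M_q$ we have $\mu(B_n)\le b_n:=2^{-q(n-1)}$.

Fix an integer $h\ge0$. Put $\kappa=(q-2)/4$ and $h_n=\lfloor h-\kappa n\rfloor$. Assign to $\mu$ the labels
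$$\Big\lfloor2^{\ell d}\,8^{h_n-\ell}\,\mu(2^nF\cap B_n)/b_n\Big\rfloor,\qquad n\ge0,\quad0\le\ell\le h_n,\quad F\in\mathcal D_\ell.$$

Suppose that $\mu$ and $\nu$ have the same labels. The innermost sum in (11) is at most $b_n8^{\ell-h_n}$ when $\ell\le h_n$, and it is always at most $2b_n$. Therefore
$$W_2^2(\mu,\nu)\le C\sum_n4^nb_n4^{-h_n}\le C\,4^{-h}\sum_n4^{-\kappa n}\le C\,4^{-h}.$$

For fixed $(n,\ell)$, the labels are $2^{\ell d}$ nonnegative integers with sum at most $2^{\ell d}8^{h_n-\ell}$. There are at most $(e(1+8^{h_n-\ell}))^{2^{\ell d}}$ such vectors. The logarithm of the number of possible label families is thus at most
$$C\sum_n\sum_{0\le\ell\le h_n}2^{\ell d}(1+h_n-\ell)\le C\sum_n2^{h_nd}\le C\,2^{hd}.$$
Choose the smallest $h$ for which the distance bound is at most $\varepsilon$. $\square$

*Proof of Theorem 3.5.* Cover $\mathcal M_q$ at radius $\lambda/6$ using Lemma B.1. Gaussian mixtures are dense in $\mathcal P_2$, so each center may be replaced by a mixture within $\lambda/6$ of it. Corollary 3.2 gives the upper bound on $I(Q)$. By (1), it also bounds the squared Lipschitz constant in total variation.

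Conversely, $\mathcal M_0\subset\mathcal M_q$ and $W_1\le W_2$. Proposition 3.4 shows that this squared Lipschitz constant is at least $\lambda^{-(d+2)}/(4C_d)$. The lower bound on $I(Q)$ follows from (1). $\square$

*Proof of Proposition 3.6.* Given two mixtures, couple their component labels maximally and use the same standard Gaussian vector for both. This gives
$$W_2^2\le\max_j\big(\|m_j-m_j'\|^2+\|\Gamma_j-\Gamma_j'\|_{\rm F}^2\big)+4R^2\|p-p'\|_1.$$
Take nets of radius $\lambda/6$ for each mean and each matrix, and an $\ell_1$-net of radius $\lambda^2/(72R^2)$ for the weights. Their product covers $\mathcal G_{K,R}$ at radius $\lambda/3$. The usual volume bound shows that its cardinality has logarithm at most $Cq_K\log(2R/\lambda)$. Apply Corollary 3.2. $\square$

*Proof of Corollary 5.1.* The supremum in the statement equals the Lipschitz constant of $\mu\mapsto\mathsf P_t(\mu,\cdot)$ from $W_2$ to $d_{\rm TV}$. Apply Proposition 3.4 with $\lambda=C\sqrt t$. $\square$

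### B.4 Policy-gradient representation

*Proof of Theorem 4.2.*

**Objective error.** Set $M_0=\mu_0$, and let $\nu_t$ be the law of $X_t$ given $(M_1,\dots,M_T)$. Then $\nu_{t+1}=\Phi_t^\theta(\nu_t,M_t)$, whereas $\mu_{t+1}^\theta=\Phi_t^\theta(\mu_t^\theta,\mu_t^\theta)$. Hence
$$W_2(\nu_{t+1},\mu_{t+1}^\theta)\le L\big(W_2(\nu_t,\mu_t^\theta)+W_2(M_t,\mu_t^\theta)\big).$$
Since $\nu_0=\mu_0$, induction gives $\mathbb E\,W_2(\nu_t,\mu_t^\theta)\le C_{L,T}\lambda$. The Lipschitz bounds on the mean rewards yield the first claim.

**Score bound.** Since $I(Q)<\infty$, all the $Q_\mu$ charge the same elements of the dictionary. Discard the other elements and put $k_t^\theta(c)=Q_{\mu_t^\theta}(c)>0$.

By (1), $\theta\mapsto\sqrt{k_t^\theta}$ is Lipschitz into $\ell_2$ with constant $L\sqrt{I(Q)}/2$. For almost every $\theta$, all of its countably many coordinates are differentiable. At such a point, Fatou's lemma gives, for every unit vector $u$,
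$$\sum_ck_t^\theta(c)\big(\partial_u\log k_t^\theta(c)\big)^2=4\sum_c\Big(\partial_u\sqrt{k_t^\theta(c)}\Big)^2\le L^2I(Q).\tag{12}$$
The same bound holds almost everywhere on any segment in $\Theta$, for the derivative along that segment.

**Likelihood ratio.** Write $c_0=\mu_0$. On trajectories, let $\mathfrak m$ be counting measure in $(c_1,\dots,c_T)$ combined with
$$\mu_0(\mathrm dx_0)\prod_{t<T}\nu_A(\mathrm da_t)\,P_t(\mathrm dx_{t+1}\mid x_t,c_t,a_t).$$
This measure is $\sigma$-finite and does not depend on $\theta$. The perturbed trajectory has $\mathfrak m$-density
$$\ell^\theta=\prod_{t<T}p_t^\theta(a_t\mid x_t,c_t)\prod_{t=1}^Tk_t^\theta(c_t),$$
which is locally Lipschitz in $\theta$ for each trajectory.

By (12), Assumption 4.1 and Cauchy–Schwarz,
$$\int|\mathcal R|\,|\partial_u\ell^\theta|\,\mathrm d\mathfrak m\le TL\big(1+\sqrt{I(Q)}\big)\sup_\theta\big(\mathbb E[\mathcal R^2]\big)^{1/2}.$$
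This holds almost everywhere in $\Theta$ and almost everywhere on each segment of direction $u$. Integrating along segments shows that $J^Q=\int\mathcal R\,\ell^\theta\,\mathrm d\mathfrak m$ is Lipschitz. By Fubini's theorem, its weak gradient is
$$\int\mathcal R\,\nabla_\theta\ell^\theta\,\mathrm d\mathfrak m=\mathbb E\big[\mathcal R(\mathcal S_{\rm pol}+\mathcal S_{\rm mf})\big].$$
This equals the ordinary gradient almost everywhere.

The same argument applied to $\sum_ck_t^\theta(c)=1$ shows that each summand of $\mathcal S_{\rm mf}$ is centered for almost every $\theta$. The summands are independent, so adding (12) over $t$ gives the variance bound. $\square$

### B.5 Euclidean encoders

*Proof of Theorem 5.2.* Apply Theorem 3.1 to the space $S$, with $\mathcal C=S$, $\rho=1$ and $\beta_k=4^k$ for each $k\in\mathbb Z$. Let $Q^k$ be the resulting randomization and $\Delta_k$ its displacement. By (1), the unit vectors $u_k(x)=\sqrt{Q_x^k}\in\ell_2(S)$ satisfy
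$$\|u_k(x)-u_k(y)\|^2\le2\Lambda^2\beta_k\,\mathsf d^2(x,y).\tag{13}$$

**Summing over scales.** The triangle inequality gives
$$Z_\beta(y)\le e^{\beta\mathsf d^2(x,y)}Z_{\beta/2}(x),\qquad Z_{4\beta}(y)\ge e^{-8\beta\mathsf d^2(x,y)}Z_{8\beta}(x).$$
Thus (3) implies
$$\Delta_k(y)^2\le9\,\mathsf d^2(x,y)+\frac1{\beta_k}\log\frac{Z_{\beta_k/2}(x)}{Z_{\beta_{k+2}/2}(x)}.$$
Define
$$D_k(x)=\max_{y\in S}\big(\Delta_k(y)-3\,\mathsf d(x,y)\big).$$
This function is $3$-Lipschitz and satisfies $D_k\ge\Delta_k$. The map $\beta\mapsto Z_\beta(x)$ is decreasing, with values in $[1,n]$. The logarithms therefore telescope:
$$\sum_{k\in\mathbb Z}\beta_kD_k(x)^2\le\sum_{k\in\mathbb Z}\log\frac{Z_{\beta_k/2}(x)}{Z_{\beta_{k+2}/2}(x)}\le2\log n.\tag{14}$$

**The encoder.** Set
$$a_k(x)=\Big(D_{k-1}(x)-\frac{2^{-k}}{24\Lambda}\Big)_+,\qquad\mathcal E_0(x)=\big(a_k(x)\,u_k(x)\big)_{k\in\mathbb Z}.$$
If $a_k(x)>0$, then $\beta_{k-1}D_{k-1}(x)^2>(48\Lambda)^{-2}$. By (14), this happens for at most $2(48\Lambda)^2\log n$ indices $k$. In particular, $\mathcal E_0$ takes values in a finite-dimensional space.

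**Upper bound.** Since the $u_k(x)$ are unit vectors,
$$\|\mathcal E_0(x)-\mathcal E_0(y)\|^2=\sum_k\big(a_k(x)-a_k(y)\big)^2+\sum_ka_k(x)\,a_k(y)\,\|u_k(x)-u_k(y)\|^2.$$
The first sum has at most $4(48\Lambda)^2\log n$ nonzero terms, each at most $9\,\mathsf d^2(x,y)$. By (13), (14) and Cauchy–Schwarz, the second sum is at most $16\Lambda^2\log n\;\mathsf d^2(x,y)$. Hence $\mathcal E_0$ is $C\Lambda\sqrt{\log n}$-Lipschitz.

**Lower bound.** Let $r=\mathsf d(x,y)>0$. Call $k$ *accurate* if $\max(D_k(x),D_k(y))\le r/8$. By (14), every large $k$ is accurate.

If $k$ is accurate, then $Q_x^k$ and $Q_y^k$ give mass at least $15/16$ to the disjoint open balls of radius $r/2$ around $x$ and $y$, respectively. Splitting the inner product over the first ball and its complement gives
$$\langle u_k(x),u_k(y)\rangle\le\tfrac14+\tfrac14.$$
So $\|u_k(x)-u_k(y)\|\ge1$, and (13) yields $2^{-k}\le\sqrt2\,\Lambda r$.

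The accurate indices are therefore bounded below. Let $k$ be the smallest one. Since $k-1$ is not accurate,
$$\max\big(a_k(x),a_k(y)\big)\ge\frac r8-\frac{\sqrt2\,r}{24}\ge\frac r{16}.$$
The $k$-th block alone gives
$$\|\mathcal E_0(x)-\mathcal E_0(y)\|^2\ge a_k(x)^2+a_k(y)^2-a_k(x)\,a_k(y)\ge\frac34\Big(\frac r{16}\Big)^2.$$
Thus $\mathcal E=19\,\mathcal E_0$ has the required properties.

**Optimality.** Andoni, Naor and Neiman (2018) prove that, for every finite metric space $(Y,\mathsf d_Y)$ and every $\varepsilon>0$, the space $(Y,\sqrt{\mathsf d_Y})$ embeds in $\mathcal P_2(\mathbb R^3)$ with distortion at most $1+\varepsilon$.

Following Linial, London and Rabinovich (1995), take $Y$ to be a bounded-degree expander on $n$ vertices. For any Euclidean-valued map on $Y$, the spectral gap bounds the mean squared distance over all pairs by a constant times the mean over edges. The mean of $\mathsf d_Y$ over all pairs is at least $c\log n$, while $\mathsf d_Y=1$ on edges. So $(Y,\sqrt{\mathsf d_Y})$ has Euclidean distortion at least $c\sqrt{\log n}$. Since $\mathcal P_2(\mathbb R^3)$ embeds isometrically in $\mathcal P_2(\mathbb R^d)$ for $d\ge3$, the proof is complete. $\square$
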